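# Ties Matter: The Exact Detection Rate of Tournament Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tournament sampling, the algorithm behind SynthID-Text, watermarks a language model without changing its output distribution. With many layers it is known to reach the same maximal watermark strength as the Gumbel-max rule. How much text a detector needs has remained open, and we determine it up to constant factors.

Suppose that no token has probability above $1-\Delta$, that the vocabulary is large, and that the detector knows the key but not the model. With the standard fair-coin $g$-values, $\Theta(\Delta^{-\alpha}\sqrt{\log(1/\Delta)})$ tokens are necessary and sufficient, where $\alpha=2\log_2(\sqrt7-1)\approx1.437$. The Gumbel-max rule needs only $O(1/\Delta)$ tokens, while the usual weighted-mean detectors for the tournament need about $\Delta^{-2}$. We also find the exponent for every law of the $g$-values and, for symmetric laws, the number of layers required to attain it. No choice of laws, layers or detector brings the exponent below $2\log_2(3/2)\approx1.170$.

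## 1 Introduction

A basic question about any language model watermark is how long a text must be before the watermark can be found. A watermark couples each token to a secret key, and a detector later tests for this dependence (Aaronson, 2023; Kirchenbauer et al., 2023). The detector usually lacks the prompt, so it does not know the next-token distributions. Detection is hardest for low-entropy text, such as code or factual answers, where one token carries almost all of the probability.

Tournament sampling is of particular interest because it is used in production, as part of SynthID-Text (Dathathri et al., 2024). It draws many candidate tokens and plays a knockout whose matches are decided by the key. He et al. (2026) showed that, as the number of layers grows, the winner becomes a function of the key. The tournament therefore attains the largest possible mutual information between token and key, as the Gumbel-max rule does. This leaves open whether a detector that does not know the model can use that information.

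In this paper we show that it can use only part of it, and we compute how much. The table gives the number of tokens needed when no token has probability above $1-\Delta$.

| Watermark | Tokens | Layers that suffice, to leading order |
|---|---|---|
| Gumbel-max | $O(\Delta^{-1})$ | not applicable |
| Tournament, fair coin | $\Theta(\Delta^{-1.437\ldots}\sqrt{\log(1/\Delta)})$ | $1.84\log_2(1/\Delta)$ |
| Tournament, uniform $g$-values | $\Theta(\Delta^{-1.584\ldots})$ | $\log_2(1/\Delta)$ |
| Tournament, Bernoulli$(0.9)$ | $\Theta(\Delta^{-1.237\ldots}\sqrt{\log(1/\Delta)})$ | $6.87\log_2(1/\Delta)$ |
| Tournament, arbitrary laws | $\Omega(\Delta^{-1.169\ldots}/\log(1/\Delta))$ | bound holds for any number |

The analysis explains where the information goes. An unlikely token wins the tournament when its own $g$-values are high and those of the likely token are low. The detector can look up the values of the winner, but it does not know which token was defeated. The exponent measures how well one contestant's values predict an upset. For continuous $g$-values it is always $\log_2 3$, and ties lower it.

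### 1.1 Additional Related Works

Dathathri et al. (2024) express the bias of each layer through a collision probability and show that additional layers have diminishing returns. Chen et al. (2026) extend this monotonicity to other distortion-free ensembles, and Gloaguen et al. (2026) derive each layer from a $\chi^2$-constrained optimization problem. Omidi et al. (2026) analyze the mean and Bayesian scores of SynthID-Text, and find the fair coin to be the best Bernoulli law in their setting. Under our minimax criterion it has the largest exponent of all Bernoulli laws. We know of no earlier matching upper and lower bounds for detecting a multilayer tournament.

The class of distributions that we use is due to Li et al. (2025a), and our model of edited text is that of Li et al. (2025b). The latter work finds the detection boundary of the Gumbel-max rule and is the closest in aim to ours. Huang et al. (2023) and Lattimore (2026) also study optimal detection without access to the model.

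Our lower bounds track a fractional power of a mean-preserving multiplicative walk, stopped when the walk leaves a bounded region. HaoChen et al. (2021) use this technique for stochastic gradient descent with label noise. We apply it to two correlated walks, and combine it with the classical second moment method (Ingster and Suslina, 2003) and exponential tilting.

## 2 Setup and Main Results

### 2.1 Setup and Background

**Tournament sampling.** Let $\mathcal V$ be a finite vocabulary, and let $\mu$ be a law on $\mathbb R$ that is not a point mass. A *key* consists of independent *$g$-values* $g_t(y)\sim\mu$, for $t\le m$ and $y\in\mathcal V$.

Given a next-token distribution $p$, the sampler draws $2^m$ independent candidates from $p$ and plays a knockout with $m$ layers. In layer $t$ the candidate with the larger $g_t$ wins, and ties are broken uniformly. This is the distortion-free version of SynthID-Text. Its default law is the fair coin, Bernoulli$(1/2)$.

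Let $J(g,g')$ equal $2$, $1$ or $0$ according as $g>g'$, $g=g'$ or $g<g'$. Given the key, the winners of layer $t$ are independent with law $p_t$, where $p_0=p$ and

$$
p_t(y)=p_{t-1}(y)^2+p_{t-1}(y)\bigl(1-p_{t-1}(y)\bigr)X_t,\qquad
X_t=\sum_{x\ne y}\frac{p_{t-1}(x)}{1-p_{t-1}(y)}\,J\bigl(g_t(y),g_t(x)\bigr).\tag{1}
$$

If $p_{t-1}(y)=1$, use uniform weights in $X_t$. Since $\mathbb EJ=1$, each $p_t(y)$ is a martingale.

The *signature* of a token $y$ is $g(y)=(g_1(y),\dots,g_m(y))$. For a function $\Phi$ of a signature, $\mathbb E_0\Phi$ denotes its mean under $\mu^m$. Its mean at the winner is

$$
\mathbb E_p\Phi=\sum_y\mathbb E\bigl[p_m(y)\Phi(g(y))\bigr].
$$

**Detection.** At each position $i\le n$, a *source* chooses a distribution $p^{(i)}$ as a possibly randomized function of the past. A fresh independent key is then drawn, which is the usual idealization of a pseudorandom function.

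- Under $H_0$, the token is drawn from $p^{(i)}$ independently of this key.
- Under $H_1$, the token is the tournament winner with probability $\varepsilon$, and is otherwise drawn as under $H_0$.

Unedited text has $\varepsilon=1$. A detector sees all tokens and all keys, but not the $p^{(i)}$.

Let $\mathcal P_\Delta=\{p:\max_yp(y)\le1-\Delta\}$. We write $n_\star$ for the least $n$ at which some detector has both error probabilities at most $\beta$ against every source with values in $\mathcal P_\Delta$.

**The exponent.** Let $b(g)$, $e(g)$ and $a(g)$ be the $\mu$-masses below, equal to and above $g$. For $\theta>0$ define

$$
w^+_\theta=e+2^\theta b,\qquad w^-_\theta=e+2^\theta a,\qquad \Lambda_\pm(\theta)=\mathbb E_{g\sim\mu}\bigl[w_\theta^\pm(g)^2\bigr].
$$

Each equation $\Lambda_\pm(\theta)=1$ has a unique root $\theta_\pm$, and $3/2<2^{\theta_\pm}\le\sqrt3$ (Lemma D.1). Set

$$
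\theta_\star=\min(\theta_+,\theta_-),\qquad \alpha=2\theta_\star .
$$

Fix a sign that attains the minimum, and drop it from $w$ and $\Lambda$. For the sign $+$, put $d(\theta)=2^\theta\mathbb E[bw_\theta]/\Lambda(\theta)\in(0,1]$. For the sign $-$, replace $b$ by $a$.

**Notation.** Throughout, $0<\Delta\le1/4$, $0<\varepsilon\le1$ and $0<\beta\le1/8$. We write

$$
k=\log_2(1/\Delta),\qquad \Gamma=\varepsilon^{-2}\log(1/\beta),\qquad d_\star=d(\theta_\star),\qquad m_\star=k/d_\star .
$$

Let $L=\sqrt k$ if $\mu$ has an atom, and $L=1$ otherwise. Positive constants $c,C$ depend only on $\mu$ and may change from line to line. Monotonicity of a function of a signature is meant coordinatewise.

### 2.2 Main Results

The first theorem bounds the length needed by an explicit detector, Algorithm 1 below.

**Theorem 2.1.** *If $m\ge m_\star+2\sqrt{k(1-d_\star)}/d_\star$, then*

$$
n_\star\le C\,\Gamma\,\Delta^{-\alpha}L .
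$$

For the fair coin, $\Lambda(\theta)=((1+2^\theta)^2+1)/8$. Hence $\alpha=2\log_2(\sqrt7-1)$ and $d_\star=(7-\sqrt7)/8$. In comparison, a detector that thresholds a weighted mean of the $g$-values needs order $1/(m\varepsilon^2\Delta^2)$ tokens (Lemma D.3).

At the cost of a logarithmic factor, the detector need not know $\Delta$ or $\varepsilon$, and the entropy may vary along the text.

**Corollary 2.2.** *Let $n\ge2$ and $m\ge C\log n$. There is a detector, depending only on $\mu$, $n$ and $\beta$, whose false alarm probability is at most $\beta$ for every source. Write $\Delta_i=1-\max_yp^{(i)}(y)$. Under $H_1$, with probability at least $1-\beta$, either it detects the watermark or*

$$
\varepsilon\sum_{i\le n}\Delta_i^{\alpha/2}<C\sqrt{n\log n\,\log(1/\beta)} .
$$

The next theorem shows that neither more layers nor a better detector can improve on Theorem 2.1.

**Theorem 2.3.** *If $|\mathcal V|\ge1+1/\Delta$, then for every $m$,*

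$$
n_\star\ge c\,\Gamma\,\Delta^{-\alpha}L .
$$

With $\Delta=n^{-q}$ and $\varepsilon=n^{-r}$, the detection boundary of the tournament is therefore $\alpha q+2r=1$. For the Gumbel-max rule it is $q+2r=1$ (Li et al., 2025b; see also Lemma D.3).

We can also account for every smaller number of layers. The following statement covers the fair coin and the uniform law.

**Theorem 2.4.** *Suppose that $\Lambda_+=\Lambda_-$, $|\mathcal V|\ge1+1/\Delta$ and $1\le m\le m_\star$. Let $R=\min_{\theta\in[\theta_\star,1]}\Delta^\theta\Lambda(\theta)^{m/2}$. Then*

$$
\frac{c\,\Gamma}{mR^2}\le n_\star\le\frac{Cm^4\,\Gamma}{R^2}.
$$

*In particular, for fixed $\eta>0$, using at most $(1-\eta)m_\star$ layers increases $n_\star$ by a positive power of $1/\Delta$ as $\Delta\to0$.*

For the fair coin, $R^{-2}=\Delta^{-2}(4/5)^m$ as long as $m\le5k/3$. The gain per layer then declines, and it ends at $m_\star\approx1.84k$.

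It remains to ask whether another law could close the gap to Gumbel-max. For Bernoulli$(\rho)$ with $\rho\ge1/2$, Lemma D.1 shows that $z=2^{\theta_\star}$ solves

$$
(1-\rho)(z^2-3)+\rho(2z-3)=0 .
$$

So $\alpha$ decreases to $2\log_2(3/2)$ as $\rho\to1$. This limit cannot be passed, even if each layer uses a different law.

**Theorem 2.5.** *Let the $g$-values of layer $t$ have an arbitrary law $\mu_t$, which may depend on $\Delta$. If $|\mathcal V|\ge1+1/\Delta$, then for every $m$,*

$$
n_\star\ge\frac{\Gamma}{100\,k}\,\Delta^{-2\log_2(3/2)} .
$$

## 3 Analysis Overview of the Detector (Theorem 2.1)

### 3.1 Warm-up: One Light Token and One Heavy Token

This subsection gives intuition only. Take two tokens with probabilities $\Delta$ and $1-\Delta$. While the light token's probability is small, each layer multiplies it by roughly $J\in\{0,1,2\}$. Its mean stays at $\Delta$, although it nearly vanishes on most trajectories.

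Let $r(s)$ be the chance that the light token wins, given its signature $s$. The information in one position is of order $\mathbb E_0r^2$. A probability is at most one, and $\min(1,x)\le x^\theta$ for $\theta\le1$. Moreover $\mathbb E[J^\theta\mid g]=w_\theta^+(g)$. This suggests

$$
r(s)\lesssim\Delta^\theta\prod_{t\le m}w_\theta^+(s_t),\qquad \mathbb E_0r^2\lesssim\Delta^{2\theta}\Lambda_+(\theta)^m .
$$

The largest $\theta$ for which the bound does not grow with $m$ is $\theta_+$. Predicting an upset from the heavy token's signature leads to $\theta_-$ in the same way. The product above also tells us which score to use.

Let $\varphi=b+e/2$. It has mean $1/2$ and variance $v>0$ under $\mu$. For a bounded function $\psi\ge0$ of a signature, define

$$
\Psi(s)=\pm\bigl(\psi(s)-\mathbb E_0\psi\bigr)+\frac{\mathbb E_0\psi}{2v}\Bigl(\varphi(s_1)-\frac12\Bigr),\tag{2}
$$

with the sign fixed in Section 2.1. Then

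$$
\mathbb E_0\Psi=0,\qquad \mathbb E_0\Psi^2\le C\,\mathbb E_0\psi^2,\qquad |\Psi|\le C\sup\psi .\tag{3}
$$

> **Algorithm 1: Detection with capped products**
>
> *Input:* the signatures $s^{(1)},\dots,s^{(n)}$ of the observed tokens, a set of layers $W$, a cap $M$, and a variance bound $S$.
>
> 1. Let $\pi_t(s)=\prod_{u\le t}w_{\theta_\star}(s_u)$ and $\psi=\sum_{t\in W}\min(\pi_t,M)$.
> 2. Form $\Psi$ by (2).
> 3. Declare a watermark if $\sum_i\Psi(s^{(i)})\ge2\sqrt{nS\log(1/\beta)}$.

For the fair coin, $\pi_t(s)=2^{-t}\,7^{(s_1+\dots+s_t)/2}$.

### 3.2 Step 1: Reducing to a Single Opponent

In general a token faces a mixture of opponents whose weights change from layer to layer. Concavity lets us replace the mixture by one opponent. Let $s_t,s_t'\sim\mu$ be independent, fix $0<q_0\le\Delta$, and put

$$
q_t=q_{t-1}(1-q_{t-1})J_t\in[0,1/2].\tag{4}
$$

Here $J_t=J(s_t,s'_t)$ for the sign $+$, and $J_t=J(s'_t,s_t)$ for the sign $-$.

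**Lemma 3.1.** *Let $\psi=\sum_{t\le m}\psi_t$, where $\psi_t\ge0$ is bounded and depends only on $s_1,\dots,s_t$. Suppose that each $\psi_t$ is nondecreasing for the sign $+$, or nonincreasing for the sign $-$. Then $\Psi$ is nondecreasing, and every $p\in\mathcal P_\Delta$ satisfies*

$$
\mathbb E_p\Psi\ge\sum_t\mathbb E[q_t\psi_t(s)].
$$

### 3.3 Step 2: Locating the Informative Layers

Let $j=\lfloor k\rfloor-1$ and

$$
W_\Delta=\Bigl\{t\ge1:\ |t-j/d_\star|\le2\sqrt{j(1-d_\star)}/d_\star\Bigr\}.
$$

If $\mu$ has no atom then $d_\star=1$. So $|W_\Delta|\le CL$ in all cases.

**Lemma 3.2.** *Take $q_0=\Delta$. For every $M>0$ and every finite set $W$,*

$$
\sum_{t\in W_\Delta}\mathbb E\bigl[q_t\min(\pi_t,M)\bigr]\ge c\Delta^{\theta_\star}-\frac CM,
\qquad
\mathbb E_0\Bigl(\sum_{t\in W}\pi_t\Bigr)^2\le C|W| .
$$

Thus the score has mean at least of order $\Delta^{\theta_\star}$ under the watermark, and variance $O(L)$ without it.

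### 3.4 Step 3: From One Position to the Whole Text

Monotonicity of the score spares us any variance estimate under $H_1$. It also allows the source to adapt to the past.

**Lemma 3.3.** *Let $\Psi$ be nondecreasing, with $\mathbb E_0\Psi=0$ and $\mathbb E_0\Psi^2\le S$. Put $B=\sqrt{nS\log(1/\beta)}$ and $\lambda=B/(nS)$, and assume $\lambda|\Psi|\le1$. The test $\sum_i\Psi(s^{(i)})\ge2B$ has false alarm probability at most $\beta$. Under $H_1$,*

$$
\Pr\Bigl(\text{the test misses, and }\ \varepsilon\sum_i\mathbb E_{p^{(i)}}\Psi\ge12B\Bigr)\le\beta .
$$

Appendix A proves the three lemmas and combines them.

## 4 Analysis Overview of the Lower Bounds (Theorems 2.3 and 2.5)

The *hard source* picks an independent uniform ordered pair of distinct tokens at each position, and gives them probabilities $\Delta$ and $1-\Delta$. Let $F(s,s')$ be the light token's final probability when its signature is $s$ and the heavy token's is $s'$. Define

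$$
r_+(s)=\mathbb E_{s'}F(s,s'),\qquad r_-(s)=\mathbb E_{s'}F(s',s).
$$

**Lemma 4.1.** *For arbitrary laws $\mu_t$, if $|\mathcal V|\ge1+1/\Delta$, then*

$$
n_\star\ge\frac{\Gamma}{3\,(\mathbb E_0r_+^2+\mathbb E_0r_-^2+2\Delta^2)} .
$$

To compute $\mathbb E_0r_+^2$, run two *replicas* $x_t,x'_t$ of the light token's probability. They share its signature and face independent opponents. Given the shared value $g$ in a layer, each replica independently moves by

$$
x\mapsto 2x-x^2\ \ (\text{win}),\qquad x\mapsto x\ \ (\text{tie}),\qquad x\mapsto x^2\ \ (\text{loss}),
$$

with probabilities $b(g)$, $e(g)$ and $a(g)$. Each replica is a martingale in the joint filtration, and $\mathbb E_0r_+^2=\mathbb E[x_mx'_m]$ when $x_0=x_0'=\Delta$.

The same holds for $r_-$ with $a$ and $b$ exchanged. We therefore state the next two lemmas for the sign $+$ only. The first makes the warm-up rigorous.

**Lemma 4.2.** *Let $\theta,\theta',\eta\in(0,1]$. Suppose that $\lambda_t\ge1$ and $\lambda_t\ge\mathbb E_{\mu_t}[(w^+_\theta+\eta a)(w^+_{\theta'}+\eta a)]$, where $a,b,e$ refer to $\mu_t$. Then, from any starting point,*

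$$
\mathbb E[x_mx'_m]\le\eta^{-1}\,x_0^{\theta}\,(x_0')^{\theta'}\prod_{t\le m}\lambda_t .
$$

This suffices for Theorem 2.5 and for the lower bound in Theorem 2.4. The factor $L$ needs one more observation. The main contribution comes from replicas that reach constant size at nearly the same time. Ties make their win counts drift apart, which costs a factor $1/\sqrt k$.

**Lemma 4.3.** *For a fixed law $\mu$ and every $m$, we have $\mathbb E_0r_+^2\le C\Delta^{2\theta_+}$. If $\mathbb E[be]>0$, then $\mathbb E_0r_+^2\le C\Delta^{2\theta_+}/\sqrt k$.*

The proofs are in Appendix B. Theorem 2.4 is proved in Appendix C.

## 5 Conclusion

We have determined the length of text needed to detect a tournament watermark without the model. A capped product score attains it and improves polynomially on weighted means. Biased $g$-values lower the exponent, but every tournament of this form remains polynomially behind the Gumbel-max rule. These are worst-case statements for small $\Delta$, large vocabularies and ideal keys. We have not optimized constants, and the results do not rank the schemes on text of moderate entropy.

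## References

- S. Aaronson. Watermarking of large language models. Talk, Simons Institute, 2023.
- R. Chen, Y. Wu, X. Cui, J. Zhang and H. Huang. More haste, less speed: Weaker single-layer watermark improves distortion-free watermark ensembles. arXiv:2602.11793, 2026.
- S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature* 634, 2024.
- T. Gloaguen, R. Staab, N. Jovanović and M. Vechev. A unified framework for LLM watermarks. arXiv:2602.06754, 2026.
- J. Z. HaoChen, C. Wei, J. D. Lee and T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. *COLT*, 2021.
- W. He, X. Li, L. Shen, W. Su and Q. Long. Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428, 2026.
- B. Huang et al. Towards optimal statistical watermarking. Preprint, 2023.
- Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
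- J. Kirchenbauer et al. A watermark for large language models. *ICML*, 2023.
- T. Lattimore. Refined detection for Gumbel watermarking. Preprint, 2026.
- X. Li, F. Ruan, H. Wang, Q. Long and W. Su. A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. *Annals of Statistics*, 2025a.
- X. Li, F. Ruan, H. Wang, Q. Long and W. Su. Robust detection of watermarks for large language models under human edits. *Journal of the Royal Statistical Society B*, 2025b.
- R. Omidi, Y. Dong and B. Wang. On Google's SynthID-Text LLM watermarking system: Theoretical analysis and empirical validation. Preprint, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proof of Theorem 2.1 and Corollary 2.2

We prove the lemmas of Section 3 in order, and then the two results.

**Proof of Lemma 3.1.** Monotonicity of $\Psi$ is clear from (2), since $\varphi$ is nondecreasing.

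Take the sign $+$. Fix a token $y$, identify $s$ with $g(y)$, and let $\gamma_y=\min(1,p(y)/\Delta)$. We first show that

$$
\mathbb E[p_t(y)\mid s]\ge\gamma_y\,\mathbb E[q_t\mid s].\tag{5}
$$

Define $\tilde q_t$ as in (4), with the variable $X_t$ of (1) in place of $J_t$. For $X\in[0,2]$, the map $x\mapsto x^2+x(1-x)X$ is nondecreasing on $[0,1]$. Its value at $\gamma_yq$ is at least $\gamma_yq(1-q)X$. Since $p(y)\ge\gamma_yq_0$, induction gives $p_t(y)\ge\gamma_y\tilde q_t$.

Condition on $s$, and define functions on $[0,1/2]$ by

$$
f_t(q)=q,\qquad f_{u-1}(q)=\mathbb E\bigl[f_u(q(1-q)J_u)\mid s\bigr].
$$

By backward induction, each $f_u$ is concave and nondecreasing. Given also the earlier layers of the key, $X_u$ is a fixed convex combination of copies of $J_u$. By Jensen's inequality, the conditional mean of $f_u(\tilde q_u)$ is therefore at least $f_{u-1}(\tilde q_{u-1})$. Hence $\mathbb E[\tilde q_t\mid s]\ge f_0(q_0)=\mathbb E[q_t\mid s]$, which proves (5).

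Let $\delta=\sum_t\mathbb E[q_t\psi_t]$. The martingale property and (5) give

$$
\mathbb E\bigl[p_m(y)\psi(g(y))\bigr]=\sum_t\mathbb E\bigl[p_t(y)\psi_t(g(y))\bigr]\ge\gamma_y\delta .
$$

Let $y_0$ be a most likely token and let $\omega=1-p(y_0)\ge\Delta$. Then $\sum_{y\ne y_0}\gamma_y\ge1$. By Lemma D.2, the contribution of $y_0$ to $\mathbb E_p(\psi-\mathbb E_0\psi)$ is nonnegative. Thus

$$
\mathbb E_p\bigl[\pm(\psi-\mathbb E_0\psi)\bigr]\ge\delta-\omega\,\mathbb E_0\psi\tag{6}
$$

holds for the sign $+$.

For the sign $-$, observe that $1-p_t(y_0)$ obeys (1) with $2-X_t$ in place of $X_t$, and that $2-J(g,g')=J(g',g)$. This process starts at $\omega\ge\Delta$. The same argument gives $\mathbb E[(1-p_m(y_0))\psi(g(y_0))]\ge\delta$. So $y_0$ contributes at least $\delta-\omega\mathbb E_0\psi$ to the left side of (6). The other tokens contribute nonnegative amounts, by Lemma D.2 applied to $-\psi$. This proves (6) for both signs.

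Finally, $\mathbb E[X_1\mid g_1(y)]=2\varphi(g_1(y))$, so (1) yields

$$
\mathbb E_p\bigl[\varphi(s_1)-\tfrac12\bigr]=2v\sum_yp(y)(1-p(y))\ge2v\omega .
$$

The second term of (2) therefore makes up for the negative term in (6). ∎

The next proof uses a change of measure. For $\theta>0$, let $Q_\theta$ make the pairs $(s_t,s'_t)$ independent, each with density $w_\theta(s_t)J_t^\theta/\Lambda(\theta)$ relative to $\mu^2$. Under $Q_\theta$, the variable $J_t$ equals $2$ with probability $d(\theta)$ and equals $1$ otherwise.

Let $A_t=\#\{u\le t:J_u=2\}$. Since $q_t=0$ once some $J_u$ vanishes,

$$
\mathbb E\Bigl[q_t\prod_{u\le t}w_\theta(s_u)\Bigr]=\Lambda(\theta)^t\,\mathbb E_{Q_\theta}\bigl[q_t2^{-\theta A_t}\bigr],
\qquad
q_t=q_02^{A_t}\prod_{u=0}^{t-1}(1-q_u)\quad Q_\theta\text{-a.s.}\tag{7}
$$

**Proof of Lemma 3.2.** Write $\theta=\theta_\star$ and $d=d_\star$, and work first under $Q_\theta$. Let $T$ be the first time at which $A_t=j$. It has mean $j/d$ and variance $j(1-d)/d^2$. By Chebyshev's inequality, $T\in W_\Delta$ with probability at least $3/4$.

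We have $1/4<\Delta2^j\le1/2$, and $A_t$ spends an expected time $1/d$ at each level. Hence

$$
\mathbb E_{Q_\theta}\sum_{u<T}q_u\le\frac1d\sum_{i<j}\Delta2^i\le\frac1{2d}.
$$

With probability at least $3/4$ this sum is at most $2/d$. In that case (7) gives $q_T\ge\frac14\exp(-4/d)$, because $1-x\ge\exp(-2x)$ on $[0,1/2]$. Both events hold with probability at least $1/2$. Keeping only the term $t=T$, we obtain

$$
\sum_{t\in W_\Delta}\mathbb E[q_t\pi_t]\ge2^{-\theta j}\,\mathbb E_{Q_\theta}[q_T;\,T\in W_\Delta]\ge\tfrac18\exp(-4/d)\,\Delta^\theta .
$$

Now return to the original measure. The process $\pi_t^2$ is a martingale with mean one, and $\kappa=\mathbb Ew_\theta<1$ by Lemma D.1. Let $\tau$ be the first $t\ge1$ with $\pi_t>M$. Capping at $M$ loses at most

$$
\sum_{t\ge1}\mathbb E[\pi_t;\,\tau\le t]
=\frac{\mathbb E[\pi_\tau;\,\tau<\infty]}{1-\kappa}
\le\frac{\mathbb E[\pi_\tau^2;\,\tau<\infty]}{(1-\kappa)M}
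\le\frac1{(1-\kappa)M}.
$$

This proves the first claim. The second follows from $\mathbb E_0[\pi_t\pi_u]=\kappa^{|t-u|}$. ∎

**Proof of Lemma 3.3.** Note that $\lambda B=n\lambda^2S=\log(1/\beta)$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_0\exp(\pm\lambda\Psi)\le1+\lambda^2S .
$$

Under $H_0$ the signatures are independent with law $\mu^m$. So the false alarm probability is at most $\exp(n\lambda^2S-2\lambda B)=\beta$.

The function $x\mapsto-\exp(-\lambda x)-\lambda x/3$ is nondecreasing where $\lambda x\le1$. Applying Lemma D.2 to its composition with $\Psi$ gives

$$
\mathbb E_p\exp(-\lambda\Psi)\le1+\lambda^2S-\tfrac\lambda3\,\mathbb E_p\Psi .
$$

Under $H_1$, given the past and $p^{(i)}$, the mean of $\exp(-\lambda\Psi(s^{(i)}))$ is thus at most $\exp(\lambda^2S-\lambda\varepsilon\mathbb E_{p^{(i)}}\Psi/3)$. Iterating this bound,

$$
\mathbb E\exp\Bigl(-\lambda\sum_i\Psi(s^{(i)})+\frac{\lambda\varepsilon}3\sum_i\mathbb E_{p^{(i)}}\Psi-n\lambda^2S\Bigr)\le1 .
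$$

On the event in the lemma, the exponent is at least $(-2+4-1)\log(1/\beta)$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.1.** The assumption on $m$ gives $W_\Delta\subseteq\{1,\dots,m\}$. The function $w^+_\theta=(b+e)+(2^\theta-1)b$ is nondecreasing, and likewise $w^-_\theta$ is nonincreasing. So Lemma 3.1 applies to Algorithm 1.

Take $W=W_\Delta$, and let $M$ be a large constant times $\Delta^{-\theta_\star}$. Lemmas 3.1 and 3.2 give $\mathbb E_p\Psi\ge\delta:=c\Delta^{\theta_\star}$ on $\mathcal P_\Delta$. By (3) and Lemma 3.2, we may choose $S=CL$ so that $\mathbb E_0\Psi^2\le S$ and $|\Psi|\le S/\delta$.

If $n\ge144\,S\Gamma/\delta^2$, then $n\varepsilon\delta\ge12B$ and $\lambda\le\delta/(12S)$. Lemma 3.3 now bounds both errors by $\beta$. ∎

**Proof of Corollary 2.2.** Choose $m_0=\lceil C\log n\rceil$ so that $W_\Delta\subseteq\{1,\dots,m_0\}$ whenever $\Delta\ge1/(4n)$. Run Algorithm 1 with

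$$
W=\{1,\dots,m_0\},\qquad M=\sqrt{n/(m_0\log(1/\beta))},\qquad S=Cm_0 .
$$

If the constant in $S$ is large, then (3) and Lemma 3.2 verify the hypotheses of Lemma 3.3.

We claim that $\mathbb E_{p^{(i)}}\Psi\ge c\Delta_i^{\theta_\star}-C/M$. If $\Delta_i\ge1/n$, apply Lemmas 3.1 and 3.2 with $\Delta=\Delta_i/4$. Otherwise $\Delta_i^{\theta_\star}\le n^{-1/2}\le1/M$, because $\theta_\star>1/2$, and $\mathbb E_{p^{(i)}}\Psi\ge0$ by Lemma D.2. Since $n/M\le CB$, the result follows from Lemma 3.3. ∎

## B Proof of Theorems 2.3 and 2.5

**Proof of Lemma 4.1.** Use the hard source under both hypotheses, so that positions are independent. Under $H_0$ the token is uniform and independent of the key. Under $H_1$, the likelihood ratio of a token $y$ together with the entire key is $1+\varepsilon Z$, where

$$
Z=\frac1{|\mathcal V|-1}\sum_{x\ne y}\Bigl(F(g(y),g(x))-F(g(x),g(y))\Bigr).
$$

Under $H_0$, given $y$ and $g(y)=s$, the summands are independent with mean $r_+(s)-r_-(s)$. Each has unconditional second moment at most $2\Delta$, because $0\le F\le1$ and $\mathbb EF=\Delta$. Therefore

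$$
\mathbb EZ^2\le\mathbb E_0(r_+-r_-)^2+\frac{2\Delta}{|\mathcal V|-1}\le\mathbb E_0r_+^2+\mathbb E_0r_-^2+2\Delta^2 .
$$

The Kullback–Leibler divergence of $H_1$ from $H_0$ is at most $n\varepsilon^2\mathbb EZ^2$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two errors of any test sum to at least $\frac12\exp(-\mathrm{KL})$. If both are at most $\beta\le1/8$, then

$$
n\varepsilon^2\,\mathbb EZ^2\ge\log\frac1{4\beta}\ge\frac13\log\frac1\beta .\qquad∎
$$

**Proof of Lemma 4.2.** Define the potential $U_t=x_t^\theta(x_t')^{\theta'}$. Let $\sigma$ be the first time at which $x_t^\theta>\eta$, or $(x_t')^{\theta'}>\eta$, or $t=m$.

For $t<\sigma$, given the past and the next shared value,

$$
\mathbb E[x_{t+1}^\theta]\le x_t^\theta\bigl(2^\theta b+e+x_t^\theta a\bigr)\le x_t^\theta(w^+_\theta+\eta a).
$$

The analogous bound holds for $x'_{t+1}$, and the two moves are conditionally independent. So $U_t/\prod_{u\le t}\lambda_u$, stopped at $\sigma$, is a supermartingale. As $\lambda_u\ge1$, we get $\mathbb EU_\sigma\le U_0\prod_{u\le m}\lambda_u$.

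It remains to check that the mean of $x_mx'_m$, given the history up to $\sigma$, is at most $U_\sigma/\eta$. If $x_\sigma^\theta>\eta$, the martingale property bounds it by $x'_\sigma\le(x'_\sigma)^{\theta'}\le U_\sigma/\eta$. The second stopping condition is symmetric. If $\sigma=m$, then $x_mx'_m\le U_m$. ∎

**Proof of Lemma 4.3.** Write $\theta=\theta_+$, $z=2^\theta$ and $K=\lfloor k\rfloor$. Extend the replicas to infinitely many layers. They converge, being bounded martingales. Let $h(x,x')=\mathbb E[x_\infty x'_\infty]$ for the starting point $(x,x')$. By conditional Jensen, $\mathbb E_0r_+^2\le h(\Delta,\Delta)$ for every $m$.

*An asymmetric bound.* Let $\theta_1=3\theta/4$. Then $\mathbb E[w^+_{\theta_1}w^+_\theta]<\Lambda_+(\theta)=1$. By continuity, there are $\theta_2\in(\theta,1)$ and $\eta>0$ for which Lemma 4.2 applies to $(\theta_1,\theta_2)$ with $\lambda_t=1$. Letting $m\to\infty$,

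$$
h(x,x')\le Cx^{\theta_1}(x')^{\theta_2}.\tag{8}
$$

*Stopping at the first loss.* Start both replicas at $\Delta$, and let $A_t,A_t'$ count their wins. Let $\sigma$ be the first time at which either replica loses or collects its $K$-th win. It is almost surely finite.

Write $(A_{\sigma-1},A'_{\sigma-1})=(K-u,K-u')$, with $1\le u,u'\le K$. Then $x_{\sigma-1}\le2^{-u}$ and $x'_{\sigma-1}\le2^{-u'}$. Up to symmetry there are two cases.

- The first replica loses. Then $x_\sigma\le4^{-u}$ and $x'_\sigma\le2^{1-u'}$, and we apply (8).
- The first replica collects its $K$-th win. Then $u=1$, and $h(x_\sigma,x'_\sigma)\le x'_\sigma\le4\cdot2^{-u-u'}$.

With $\zeta=\min(\theta/2,\theta_2-\theta)>0$, both cases give

$$
h(x_\sigma,x'_\sigma)\le C\,2^{-(\theta+\zeta)(u+u')}.\tag{9}
$$

*Counting paths without a loss.* Consider the random walk on $\mathbb Z^2$ that starts at the origin and takes the steps $(1,1),(1,0),(0,1),(0,0)$ with probabilities

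$$
z^2\,\mathbb Eb^2,\qquad z\,\mathbb E[be],\qquad z\,\mathbb E[be],\qquad \mathbb Ee^2 .
$$

These sum to $\Lambda_+(\theta)=1$. Let $G(i,i')$ be its expected number of visits to $(i,i')$. Comparing path probabilities,

$$
\sum_{t\ge0}\Pr\bigl(\text{no loss by time }t,\ A_t=i,\ A'_t=i'\bigr)=z^{-i-i'}G(i,i').
$$

The strong Markov property and (9) now give

$$
h(\Delta,\Delta)\le C\,2^{-2\theta K}\sum_{u,u'=1}^KG(K-u,K-u')\,2^{-\zeta(u+u')}.\tag{10}
$$

The coordinate sum of the walk is nondecreasing, and it spends expected time at most $1/(1-\mathbb Ee^2)$ at any level. So $G\le C$. Since $2^{-K}\le2\Delta$, this proves the first claim.

Now suppose that $\nu=2z\mathbb E[be]>0$. Let $N_t$ count the steps $(1,0)$ and $(0,1)$ up to time $t$. Given the process of coordinate sums, the coordinate difference at time $t$ is a sum of $N_t$ independent fair signs. It takes any given value with probability at most $(1+N_t)^{-1/2}$.

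A visit to $(i,i')$ requires $t\ge t_0=\lceil(i+i')/2\rceil$, and then $N_t\ge N_{t_0}$. Conditioning at time $t_0$ and using the bound on the time spent at a level,

$$
G(i,i')\le C\,\mathbb E(1+N_{t_0})^{-1/2}\le\frac C{\sqrt{\nu(t_0+1)}} .
$$

The last step uses Jensen's inequality and $\mathbb E(1+N)^{-1}\le1/(\nu(t_0+1))$ for $N\sim\mathrm{Bin}(t_0,\nu)$.

In (10), the terms with $u+u'\le K$ therefore sum to $O(K^{-1/2})$. The remaining terms have a sum that is exponentially small in $K$. ∎

**Proof of Theorem 2.3.** By Lemma 4.1 and $\alpha<2$, it suffices to show that $\mathbb E_0r_\pm^2\le C\Delta^\alpha/L$. If $\mu$ has no atom, this is the first claim of Lemma 4.3.

Otherwise $\mathbb E[be]+\mathbb E[ae]=\mathbb E[e(1-e)]>0$, so $\alpha<\log_23$ by Lemma D.1. If $\mathbb E[be]>0$, the second claim of Lemma 4.3 bounds $\mathbb E_0r_+^2$ as required. If $\mathbb E[be]=0$, then $2\theta_+=\log_23>\alpha$, and the first claim suffices. The argument for $r_-$ is the same. ∎

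**Proof of Theorem 2.5.** Let $\alpha_0=2\log_2(3/2)$, and set

$$
\theta=\frac{\alpha_0}2-\frac1{2k},\qquad z=2^\theta,\qquad\eta=\frac1{8k}.
$$

Since $1-2^{-x}\ge x/2$ on $[0,1]$, we have $3-2z\ge3/(4k)=6\eta$.

Fix a layer and let $I=\mathbb E[b^2+be]$. We have $w^+_\theta\le3/2$ and $z^2\le2z$. Parts (i) and (ii) of Lemma D.1 then give

$$
\mathbb E(w^+_\theta+\eta a)^2\le\Lambda_+(\theta)+4\eta\,\mathbb Ea\le1-(3-2z)I+6\eta I\le1 .
$$

Lemma 4.2 yields $\mathbb E_0r_+^2\le8k\Delta^{2\theta}=16k\Delta^{\alpha_0}$, and the same bound holds for $r_-$. The denominator in Lemma 4.1 is thus at most $99k\Delta^{\alpha_0}$. ∎

## C Proof of Theorem 2.4

Let $f(\theta)=-\theta k+\frac m2\log_2\Lambda(\theta)$, so that $f'(\theta)=md(\theta)-k$. Let $\theta$ minimize $f$ on $[\theta_\star,1]$. Then $R=2^{f(\theta)}\ge\Delta$. Because $m\le m_\star$, we have $f'(\theta_\star)\le0$. Hence

$$
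md(\theta)\le k,\qquad\text{with equality unless }\theta=1.\tag{11}
$$

*Lower bound.* Since $\Lambda(\theta)\ge1$, Minkowski's inequality shows that Lemma 4.2 applies with $\theta'=\theta$, $\eta=1/m$ and $\lambda_t=\Lambda(\theta)(1+1/m)^2$. It gives $\mathbb E_0r_\pm^2\le8mR^2$. Now apply Lemma 4.1.

*Upper bound.* Take $q_0=\Delta/(4m)$ and $\pi=\Lambda(\theta)^{-m/2}\prod_{t\le m}w_\theta(s_t)$, so that $\mathbb E_0\pi^2=1$. Let $i$ be a mode of $\mathrm{Bin}(m,d(\theta))$. Then $|i-md(\theta)|\le1$ and $Q_\theta(A_m=i)\ge1/(m+1)$.

On the event $A_m=i$, (11) gives $q_u\le q_02^i\le1/(2m)$ for all $u\le m$. So $q_m\ge q_02^i/2$ there. By (7) and (11),

$$
\mathbb E[q_m\pi]\ge\frac{\Lambda(\theta)^{m/2}\,\Delta\,2^{(1-\theta)i}}{8m(m+1)}\ge\frac R{32m^2}=:2\delta .
$$

In particular $\delta\le1$. Put $\psi=\min(\pi,1/\delta)$. The cap loses at most $\mathbb E_0[\pi;\pi>1/\delta]\le\delta$, so Lemma 3.1 gives $\mathbb E_p\Psi\ge\delta$ on $\mathcal P_\Delta$. By (3), some constant $S$ satisfies $\mathbb E_0\Psi^2\le S$ and $|\Psi|\le S/\delta$. As in the proof of Theorem 2.1, Lemma 3.3 gives $n_\star\le C\Gamma/\delta^2$.

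*Consequences.* If $m\le(1-\eta)m_\star$, continuity of $d$ gives $f'\le-\eta k/2$ on a fixed interval to the right of $\theta_\star$. So $R\le\Delta^{\theta_\star+\eta'}$ for some $\eta'>0$ that depends only on $\eta$ and $\mu$.

For the fair coin, $d(\theta)=z(1+z)/((1+z)^2+1)$ with $z=2^\theta$. This is increasing and equals $3/5$ at $\theta=1$. The minimizer is therefore $\theta=1$ when $m\le5k/3$, and $\Lambda(1)=5/4$. ∎

## D Helper Lemmas

**Lemma D.1.** *Write $z=2^\theta$. The following hold, as do their versions with $a,b$ and the signs exchanged. Parts (i) and (ii) also hold for a point mass.*

1. *(i) $\Lambda_+(\theta)-1=(z^2-3)\,\mathbb Eb^2+(2z-3)\,\mathbb E[be]$.*
2. *(ii) $\mathbb Ea=\mathbb Eb\le\frac32\mathbb E[b^2+be]$.*
3. *(iii) The root $\theta_+$ exists and is unique. It satisfies $3/2<2^{\theta_+}\le\sqrt3$, with equality exactly when $\mathbb E[be]=0$.*
4. *(iv) $\mathbb Ew_\theta^+<1$ for $\theta<1$. Also $\mathbb E\varphi=1/2$ and $v=(1-\mathbb Ee^2)/12>0$.*

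*Proof.* Take three independent values $g,g',g''$ and break ties uniformly. The first is the largest with probability $1/3$, so

$$
\mathbb E[3b^2+3be+e^2]=1 .\tag{12}
$$

Subtracting (12) from the definition of $\Lambda_+$ gives (i).

By exchangeability, $\mathbb Ea=\mathbb Eb$ and $\mathbb E[ab]=\Pr(g'<g<g'')\le\frac12\mathbb Eb^2$. Part (ii) follows from $b=ab+b^2+be$.

When $\mu$ is not a point mass, $\mathbb Eb^2>0$. The expression in (i) is then strictly increasing in $z$. It is negative at $z=3/2$ and equals $(2\sqrt3-3)\mathbb E[be]$ at $z=\sqrt3$. This proves (iii).

Part (iv) follows from $\mathbb Ee+2\mathbb Eb=1$ and (12). ∎

**Lemma D.2.** *If $\Phi$ is bounded and nondecreasing, then $\mathbb E[p_m(y)\Phi(g(y))]\ge p(y)\,\mathbb E_0\Phi$ for all $p$ and $y$.*

*Proof.* Let $\Phi_t$ be the mean of $\Phi(g(y))$ given $g_1(y),\dots,g_t(y)$. Condition on the first $t-1$ layers of the key, and write $x=p_{t-1}(y)$. By (1), the mean of $p_t(y)$ given $g_t(y)=g$ is $x^2+2x(1-x)\varphi(g)$.

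Both this function and $\Phi_t$ are nondecreasing in $g$, so their covariance is nonnegative. Hence $\mathbb E[p_t(y)\Phi_t]\ge\mathbb E[p_{t-1}(y)\Phi_{t-1}]$. Iterate over $t$. ∎

The last lemma justifies the two comparisons made in the text.

**Lemma D.3.**

1. *The Gumbel-max watermark can be detected on $\mathcal P_\Delta$, with both errors at most $\beta$, from $O(\Gamma/\Delta)$ tokens.*
2. *Consider the fair-coin tournament, and let $\Delta\to0$ and $n\to\infty$ with $nm\varepsilon^2\Delta^2\to0$. For any test that thresholds $\sum_{i,t}c_ts^{(i)}_t$ with deterministic weights $c_t$, the sum of the two errors on the hard source tends to one.*

*Proof.* The Gumbel-max rule outputs $Y=\arg\max_yU_y^{1/p(y)}$, for independent uniform variables $U_y$. It satisfies $\Pr(Y=y,\,U_y\le u)=p(y)u^{1/p(y)}$. For $p\in\mathcal P_\Delta$,

$$
\Pr(U_Y>1-\Delta)\ge\sum_yp(y)\bigl(1-\exp(-\Delta/p(y))\bigr)\ge0.63\sum_y\min(p(y),\Delta)\ge1.26\,\Delta .
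$$

Under $H_0$ this probability is $\Delta$. Counting such positions and applying Chernoff's bound proves the first part.

For the second part, normalize $\sum_tc_t^2=1$ and put $T=\sum_tc_t(2s_t-1)$. Under $H_0$ it has mean zero, variance one and fourth moment at most $3$.

Under $H_1$ the signature has density $1+\varepsilon(r_+-r_-)\le2$, and $\mathbb E_0(r_+-r_-)^2\le2\Delta$. So $\mathbb ET^4\le6$ and $|\mathbb ET^2-1|\le\sqrt{6\Delta}$. If $x_t$ is the light token's probability, then (1) gives

$$
\mathbb E[2s_t-1]=\varepsilon\,\mathbb E[x_{t-1}(1-x_{t-1})]\in[0,\varepsilon\Delta].
$$

Thus $\sqrt n\,|\mathbb ET|\le\varepsilon\Delta\sqrt{nm}\to0$. By Lyapunov's central limit theorem, $n^{-1/2}\sum_iT(s^{(i)})$ converges to the standard normal law under both hypotheses. ∎
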